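# The Large-Field Capacity of Multi-Server Private Linear Transformation for $K-D\le L$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Private Linear Transformation (PLT) with joint privacy, a user computes $L$ linear combinations of $D$ out of $K$ messages that are replicated on $N$ non-colluding servers, and must hide which $D$ messages are used. The coefficient matrix is a uniformly random Maximum Distance Separable (MDS) matrix over a prime field $\mathbb F_q$. For $K-D\le L$, Kazemi and Sprintson bounded the capacity from above by $\left(1+\frac{K-D}{LN}\right)^{-1}$. We prove that, throughout this range and for every $N\ge2$, the capacity converges to their bound as $q\to\infty$. The protocol is nonlinear, and its gap to the bound is at most a negative power of $\log q$. We also prove that the limit and the nonlinearity are both needed in general. If $K=D+1$, $3\le L\le D-3$ and $q$ is a large prime, then every protocol misses the bound by at least a constant times $1/\log q$, and every linear protocol misses it by a constant.

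## I. Introduction

### A. Motivation

The PLT problem [2] models a user who applies a linear map, such as a random projection, to a secret selection of $D$ messages from a database. Only the selection has to be hidden. For a single server and a large field, this weak requirement brings the download from $K$ messages down to $L+(K-D)$. Privacy therefore costs one extra message for each message outside the selection.

The main question about several servers is how far they reduce this cost. The converse of Kazemi and Sprintson [1] says that, when $K-D\le L$, they can at best divide it by $N$. This paper shows that they can do exactly that in the limit of large fields, and that in general they cannot do so over a fixed prime field.

### B. Previous and Related Work

The capacity of Private Information Retrieval (PIR) was found by Sun and Jafar [4]. Banawan and Ulukus [5] studied multi-message PIR, which is PLT with $L=D$, and determined its capacity when $K\le 2D$ or $D$ divides $K$. In Private Computation (PC), the coefficients must be hidden as well. Its capacity is known for one linear combination [6], and Gholami et al. [7] determined it within a factor of two for several.

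Heidarzadeh, Esmati and Sprintson [2] solved single-server PLT over large fields, by extending the coefficient matrix to an MDS code of length $K$. Kazemi and Sprintson [1] and Esmati and Heidarzadeh [3] solved the multi-server problem for $L=1$, by combining a Generalized Reed–Solomon (GRS) code with the PC scheme of [6]. For general $L$, an upper bound is given in [1], and the rate $(1+1/N+\dots+1/N^{K-D+L-1})^{-1}$ is achieved in [3]. These works leave the case $N\ge2$, $1<L<D<K$ open.

Several of our tools come from earlier work.

- The protocol uses the code extension of [2] and the query structure of [6]. We write the latter as a Koszul complex.
- Representing symbols by polynomials in generic coefficients is the idea behind asymptotic and real interference alignment [8], [9].
- Our lattice of shortened codes resembles constructions for discrete integrable systems [10].
- The converse uses the copy technique of Zhang and Yeung [11] and entropic sumset inequalities [12].

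Cross-ratios and alignment of finite sets also appear in Sun's recent work on distributed linear computation without privacy [13], [14].

### C. Main Contributions

We construct, for every $N\ge 2$ and $L\le D<K$, protocols whose download tends to $L+(K-D)/N$ messages as $q\to\infty$. No divisibility condition is needed. This determines the large-field capacity whenever $K-D\le L$, which is the whole of case (i) of [1, Theorem 1].

The construction has two parts. First, we arrange many different generic codes so that their shortenings are related by commuting linear maps. Commutativity makes a large part of the answers of the PC scheme redundant. Second, a nonlinear relabeling of symbols converts the user's single code into this family, at a vanishing loss in rate.

We then prove a finite-field converse for $K=D+1$ and $3\le L\le D-3$. It applies to all protocols and all message lengths, and it identifies coefficient matrices that are not GRS as the obstruction.

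## II. Problem Formulation

### A. Basic Notation

Let $[K]=\{1,\dots,K\}$, and let $q$ be a prime. We assume $N\ge2$ and $1\le L\le D<K$, since the case $D=K$ is trivial. Put
$$e=K-D,\qquad r=L+e,\qquad F=\binom{K}{D}.$$
Let $\mathcal J$ be the collection of the $F$ subsets of $[K]$ of size $e$. For a matrix $G$ with $K$ columns, $G_J$ denotes its columns indexed by $J$. Logarithms are in base two. Constants in $O(\cdot)$ depend only on $N$ and $K$.

### B. Setup and Assumptions

Each of $N$ non-colluding servers stores messages $X_1,\dots,X_K$, which are independent uniform row vectors in $\mathbb F_q^S$. We measure entropy in units of $B=S\log q$ bits, so that $H(X_i)=1$. We write $X_I$ for the messages indexed by $I$, and $X_{-I}$ for the others.

The user wants $Z=VX_{\mathcal W}$. The *support* $\mathcal W$ is a uniformly random $D$-subset of $[K]$. The matrix $V$ is uniform over the $L\times D$ MDS matrices over $\mathbb F_q$, that is, those in which every $L$ columns are independent. We consider only fields over which such matrices exist. The variables $\mathcal W$, $V$ and $X$ are independent.

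### C. Privacy and Recoverability Conditions

The user generates queries $Q_1,\dots,Q_N$ from $\mathcal W$, $V$ and private randomness. Server $n$ returns an answer $A_n$, which is a function of $Q_n$ and $X$.

*Recoverability:* $Z$ is a function of the answers, the queries, $\mathcal W$ and $V$.

*Joint privacy:* for every $n$, the query $Q_n$ is independent of $\mathcal W$.

### D. Problem Statement

The *download* of a protocol is $\sum_nH(A_n)$, and its *rate* is $L$ divided by its download. The capacity $C_q$ is the supremum of rates over all protocols and all message lengths $S$, for the given $N,K,D,L$ and $q$. A protocol is *linear* if, for every query, the answer is an $\mathbb F_q$-linear function of $X$.

## III. Main Results

Theorem 1 determines the large-field capacity for $K-D\le L$. Theorem 2 concerns a fixed field. They are proved in Sections IV and V.

**Theorem 1.** *Let $N\ge2$, $L\le D<K$ and $\gamma=1/(rK+1)$. For all sufficiently large primes $q$,*
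$$\frac{L}{C_q}\le L+\frac{K-D}{N}+O\big((\log q)^{-\gamma}\big).$$
*If $K-D\le L$, then*
$$\lim_{q\to\infty}C_q=\sup_qC_q=\left(1+\frac{K-D}{LN}\right)^{-1}.$$

**Remark 1.** In [2], [3], capacity is defined as a supremum over all field sizes. The converse in Section IV-A holds over every finite field, so Theorem 1 gives the exact capacity in that sense for $K-D\le L$. It equals the capacity of retrieving $L$ out of $K-D+L$ messages [5].

Let $\theta_q$ be the probability that $V$ does not generate a GRS code, where the evaluation point $\infty$ is allowed.

**Theorem 2.** *Let $N\ge2$, $K=D+1$ and $3\le L\le D-3$. There is a constant $c=c(N,K)>0$ such that, for every prime $q$,*
$$\frac{L}{C_q}\ge L+\frac1N+\frac{c\,\theta_q}{\log q}.$$
*Every linear protocol has download at least $L+1/N+c\,\theta_q$.*

In this range $\theta_q=1-O(1/q)$, as shown in Section V-C. The two theorems therefore give the following.

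**Corollary 1.** *Under the assumptions of Theorem 2, there are constants $c_1,c_2>0$ such that, for all sufficiently large primes $q$,*
$$\frac{c_1}{\log q}\le\left(1+\frac1{LN}\right)^{-1}-C_q\le\frac{c_2}{(\log q)^{\gamma}}.$$
*Moreover, the rates of linear protocols stay below $C_q$ by a positive constant.*

**Remark 2.** For $L=1$, the bound of [1] is attained by a linear protocol for every $q\ge K$. Corollary 1 shows that this behavior does not extend to general $L$. It also shows that the logarithmically slow convergence in Theorem 1 is unavoidable, although we do not determine the right exponent.

**Remark 3.** For $K-D>L$, the rate in Theorem 1 does not meet the upper bound of [1], and we do not determine the capacity there. We make no claim about computational efficiency.

## IV. Proof of Theorem 1

### A. Converse proof

The converse is due to [1]. We include a short proof. Let $e\le L$, let $J\in\mathcal J$, and put $\bar h_n=H(A_n\mid Q_n,X_{-J})$. By privacy, $\bar h_n$ is unchanged if we condition on any value of the support.

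Take the support $[K]\setminus J$. The answers determine $Z$, and $Z$ is a function of $X_{-J}$. Hence the download is at least $L+\bar h_n$ for every $n$.

Now take a support that contains $J$. Any $e$ columns of $V$ are independent, so the answers and $X_{-J}$ determine $X_J$. Hence $\sum_n\bar h_n\ge e$, and the download is at least $L+e/N$.

### B. Achievability proof

The construction is guided by the GRS case. There, codewords are polynomials of degree less than $r$, and those vanishing on $J$ are the multiples of a product of $e$ linear factors. Multiplications by these factors commute. We reproduce this commutativity for generic codes by letting the operators move from one code to another.

#### 1) A family of codes with commuting maps

Let $R\ge K$ be an integer, let $M=R+L+2e$, and let $p$ be a prime. We choose $R$ and $p$ below. Let $\mathcal C$ be an MDS code over $\mathbb F_p$ of length $KM$ and redundancy $R$, with coordinates indexed by $[K]\times[M]$. For $0\le\ell\le L+2e$, define
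$$\mathcal X_\ell=\Big\{x\in\mathbb Z_{\ge0}^K:\ \sum_ix_i=R+\ell\Big\},\qquad m_\ell=|\mathcal X_\ell|.$$
For $x\in\mathcal X_\ell$, let $\mathcal C_x$ consist of the codewords supported on $\{(i,a):a\le x_i\}$. The MDS property gives $\dim\mathcal C_x=\ell$. Form the external direct sum
$$\mathcal M_\ell=\bigoplus_{x\in\mathcal X_\ell}\mathcal C_x .$$

Write $\mathbf 1_J$ for the indicator vector of $J$. The inclusions $\mathcal C_x\subseteq\mathcal C_{x+\mathbf 1_{\{i\}}}$ define maps $T_i:\mathcal M_\ell\to\mathcal M_{\ell+1}$. These maps are injective and commute with each other. Put $T_J=\prod_{j\in J}T_j$.

Call $x\in\mathcal X_r$ a *block* if all its entries are positive. The number of blocks is $m=\binom{R+r-1}{K-1}$, and $m_\ell=m(1+O(1/R))$ for all $\ell$ in our range. For a block $x$ and $v\in\mathcal C_x$, define
$$\operatorname{top}(v)=(v_{1,x_1},\dots,v_{K,x_K})\in\mathbb F_p^K .$$
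A vector in the kernel of this map has weight at most $R+r-K\le R$, so it is zero. Thus $\operatorname{top}(\mathcal C_x)$ is a $[K,r]$ code. For $J\in\mathcal J$, its subcode vanishing on $J$ is
$$\operatorname{top}\big(T_J\,\mathcal C_{x-\mathbf 1_J}\big).\tag{1}$$

Let $E$ be the vector space over $\mathbb F_p$ with basis $\{b_J\}_{J\in\mathcal J}$, and let $E_J$ be the span of the basis vectors other than $b_J$. The exterior algebra splits as $\Lambda E=\Lambda E_J\oplus(b_J\wedge\Lambda E_J)$. The contraction $\iota_J$ is defined by $\iota_J(u+b_J\wedge u')=u'$ for $u,u'\in\Lambda E_J$. Define
$$\partial=\sum_{J\in\mathcal J}T_J\otimes\iota_J:\ \mathcal M_\ell\otimes\Lambda^tE\longrightarrow\mathcal M_{\ell+e}\otimes\Lambda^{t-1}E .$$
The $T_J$ commute, while the $\iota_J$ anticommute and square to zero. Hence $\partial^2=0$. For $u\in\Lambda E_J$, the vector $\partial(v\otimes u)$ does not involve $b_J$, and
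$$\partial\big(v\otimes(b_J\wedge u)\big)=T_Jv\otimes u-b_J\wedge\partial(v\otimes u).\tag{2}$$

Let $\rho_{\ell,t}$ be the rank of $\partial$ on $\mathcal M_\ell\otimes\Lambda^tE$, and put
$$\rho_\ell=\sum_{t=1}^F(N-1)^{t-1}\rho_{\ell,t}.$$
Each server will send $\rho_L$ symbols of $\mathbb F_p$.

**Lemma 1.** $N\rho_L\le mN^F\big(L+e/N+O(1/R)\big)$.

*Proof.* We first show that, for $L\le\ell<r$ and $1\le t\le F$,
$$\rho_{\ell+1,t}\ge\rho_{\ell,t}+m_\ell\binom{F-1}{t-1}.\tag{3}$$
Fix $J\in\mathcal J$ and $i\notin J$. The map $T_i$ is injective and commutes with $\partial$. So the image of $\partial$ on $\mathcal M_{\ell+1}\otimes\Lambda^tE$ contains a subspace of dimension $\rho_{\ell,t}$ that lies in $T_i\mathcal M_{\ell+e}\otimes\Lambda E$.

There are $m_\ell$ points $x\in\mathcal X_{\ell+1}$ with $x_i\ge1$. For each of them, choose $v_x\in\mathcal C_x$ whose coordinate $(i,x_i)$ is nonzero. This is possible because $\mathcal C_{x-\mathbf 1_{\{i\}}}$ has smaller dimension than $\mathcal C_x$. The vectors $T_Jv_x$ lie in distinct summands. Since $i\notin J$, they are linearly independent modulo $T_i\mathcal M_{\ell+e}$.

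Let $u$ range over a basis of $\Lambda^{t-1}E_J$. By the first term of (2), the vectors $\partial(v_x\otimes(b_J\wedge u))$ are independent modulo $T_i\mathcal M_{\ell+e}\otimes\Lambda E$. This proves (3).

Multiply (3) by $(N-1)^{t-1}$ and sum over $t$ and $\ell$. This gives
$$\rho_r\ge\rho_L+e\,m_LN^{F-1}.\tag{4}$$
On the other hand, $\partial^2=0$ implies
$$\rho_{L,t+1}+\rho_{r,t}\le\dim(\mathcal M_r\otimes\Lambda^tE)=r\,m_r\binom Ft\qquad(0\le t\le F).$$
Multiplying by $(N-1)^t$ and summing gives
$$\rho_L+(N-1)\rho_r\le r\,m_rN^F.\tag{5}$$
By (4) and (5), $N\rho_L\le N^F\big(r\,m_r-e\,m_L(1-1/N)\big)$. The lemma follows because $r=L+e$. ∎

#### 2) Changing the code by relabeling symbols

Let $\mathsf G$ be an $r\times K$ matrix of $\nu=rK$ indeterminates. Let $\mathcal B(d,\beta)$ be the set of integer polynomials in these indeterminates that have degree less than $d$ in each one and coefficients of absolute value at most $\beta$. Set
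$$d=R=\big\lfloor(\log q)^{1/(\nu+1)}\big\rfloor,\qquad\beta=\big\lceil q^{1/d^\nu}\big\rceil,\qquad\beta'=K(e+1)!\,\beta .$$

**Lemma 2.** *For each $G\in\mathbb F_q^{r\times K}$ there is a set $\Sigma_G\subseteq\mathbb F_q$ such that every element of $\mathbb F_q$ equals $\sigma+f(G)$ for some $\sigma\in\Sigma_G$ and $f\in\mathcal B(d,\beta)$. For uniform $G$, these sets satisfy $\mathbb E|\Sigma_G|\le1+\nu d$.*

*Proof.* We use Ruzsa's covering argument. Let $\mathcal P\subseteq\mathcal B(d,\beta)$ consist of the polynomials with coefficients in $\{0,\dots,\beta-1\}$, so that $|\mathcal P|\ge q$. Let $P_G=\{f(G):f\in\mathcal P\}$. Choose a maximal set $\Sigma_G$ for which the translates $\sigma+P_G$ are pairwise disjoint. For every $a\in\mathbb F_q$, the set $a+P_G$ meets one of these translates. This gives the required representation of $a$.

We have $|\Sigma_G|\le q/|P_G|$. Also, $1/|P_G|$ is at most the probability that two independent uniform elements of $\mathcal P$ agree at $G$. Distinct elements of $\mathcal P$ remain distinct modulo $q$. By the Schwartz–Zippel lemma, the average of this probability over $G$ is at most $1/|\mathcal P|+\nu d/q$. ∎

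**Lemma 3.** *One can choose a prime $p$ with $\log p\le(1+O(1/d))\log q$, the MDS code $\mathcal C$, and generator matrices $G^x$ of the codes $\operatorname{top}(\mathcal C_x)$, so that for every block $x$ the map $f\mapsto f(G^x)\in\mathbb F_p$ is injective on $\mathcal B(d+1,\beta')$.*

*Proof.* Choose a prime $p$ with $P<p\le2P$, where
$$P=R\,2^{KM}+2\nu d\,m\,(4\beta'+1)^{(d+1)^\nu}.$$
Then $\log p\le(1+1/d)^\nu\log q+O(d^\nu)$. This is $(1+O(1/d))\log q$ because $d^{\nu+1}\le\log q$.

Let $\mathcal C$ be the kernel of a uniformly random $R\times KM$ matrix over $\mathbb F_p$. It fails to be MDS with redundancy $R$ with probability at most $R\,2^{KM}/p$.

Fix a block $x$. The distribution of the random matrix is invariant under invertible transformations of the $K$ columns indexed by $(i,x_i)$. Hence $\operatorname{top}(\mathcal C_x)$, given that its dimension is $r$, is a uniformly random $r$-dimensional subspace. In that case let $G^x$ be a uniformly random generator matrix of it. Then $G^x$ is uniform over the $r\times K$ matrices of rank $r$, which are more than half of all $r\times K$ matrices.

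A nonzero $f\in\mathcal B(d+1,2\beta')$ is nonzero modulo $p$, so it vanishes at $G^x$ with probability at most $2\nu d/p$. A union bound over $x$ and $f$ shows that the total probability of failure is at most $P/p<1$. ∎

We fix these objects once and make them public. They do not depend on the demand.

#### 3) The Lifted Koszul protocol

Let $s=N^F$ and $S=ms$. The positions of each message are divided into $m$ groups of size $s$, one for each block. Let $J=[K]\setminus\mathcal W$.

**Step 1: Choosing a matrix.** Call $G\in\mathbb F_q^{r\times K}$ *good* if $G_J$ has rank $e$ and
$$\{uG_{\mathcal W}:\ u\in\mathbb F_q^r,\ uG_J=0\}\tag{6}$$
is a $[D,L]$ MDS code. Let $g$ be the fraction of good matrices. It does not depend on $\mathcal W$, and $g=1-O(1/q)$. Define $\eta=O(1/q)$ by
$$\frac{\eta\,(1-1/N)}{1-\eta}=\frac{1-g}{g}.\tag{7}$$

With probability $1-\eta$, the user chooses $G$ uniformly among the good matrices for which (6) is the row space of $V$. The user sends $G$ to all servers and continues with Steps 2–4.

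With probability $\eta$, the user instead asks one uniformly chosen server for the whole database. Every other server receives a dummy query. It consists of a uniformly random matrix that is not good, and an independent uniformly random injection of the kind used in Step 3.

**Step 2: Relabeling.** By a fixed public rule based on Lemma 2, each server writes every message symbol as $\sigma+f(G)$. It sends the user the index of $\sigma$ in $\Sigma_G$, for all $KS$ symbols. It then replaces each symbol in block $x$ by $f(G^x)\in\mathbb F_p$. This gives a matrix $Y^x\in\mathbb F_p^{K\times s}$ for every block.

For $v\in\mathcal C_x$ and $w\in\mathbb F_p^s$, define the *value* of $v\otimes w$ as $\operatorname{top}(v)\,Y^xw$ if $x$ is a block, and as zero otherwise. This extends linearly to $\mathcal M_r\otimes\mathbb F_p^s$.

**Step 3: Queries and answers.** This step follows the pattern of [6]. A *word* is a sequence $\omega$ over $[N]$, of length $1\le|\omega|\le F$, in which consecutive letters differ. Let $\omega'$ denote $\omega$ with its first letter removed. The space $\bigoplus_\omega\Lambda^{|\omega|-1}E_J$ has dimension
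$$\sum_{t=1}^FN(N-1)^{t-1}\binom{F-1}{t-1}=s .$$
The user chooses a uniformly random isomorphism $\psi$ from this space to $\mathbb F_p^s$. Let $\psi_\omega$ be its restriction to the summand indexed by $\omega$. Define $\varphi_\omega:\Lambda^{|\omega|-1}E\to\mathbb F_p^s$ by
$$\varphi_\omega(u+b_J\wedge u')=\psi_\omega(u)+\psi_{\omega'}(u')\qquad(u,u'\in\Lambda E_J).$$
The second term is absent when $|\omega|=1$.

Server $n$ receives the maps $\varphi_\omega$ for the words that start with $n$. These words and their tails $\omega'$ are all distinct. So the maps together form an injection
$$\bigoplus_{\omega\text{ starting with }n}\Lambda^{|\omega|-1}E\longrightarrow\mathbb F_p^s.\tag{8}$$
For each of its words, the server applies $\mathrm{id}\otimes\varphi_\omega$ to a fixed basis of $\partial(\mathcal M_L\otimes\Lambda^{|\omega|}E)$ and returns the values. This takes $\rho_L$ symbols of $\mathbb F_p$.

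**Step 4: Decoding.** Let $v\in\mathcal M_L$ and $u\in\Lambda^{|\omega|-1}E_J$. By (2),
$$T_Jv\otimes\psi_\omega(u)=(\mathrm{id}\otimes\varphi_\omega)\,\partial\big(v\otimes(b_J\wedge u)\big)+(\mathrm{id}\otimes\varphi_{\omega'})\,\partial(v\otimes u),$$
where the last term is again absent when $|\omega|=1$. The user knows the values of both terms on the right. The vectors $\psi_\omega(u)$ span $\mathbb F_p^s$, so the user learns all values on $T_J\mathcal M_L\otimes\mathbb F_p^s$. By (1), for each column $y$ of each $Y^x$, the user therefore knows $G^xy$ modulo the column space of $G^x_J$.

For an $r\times K$ matrix $G'$ and a column vector $y'$, let $\Delta(G',y')$ be the list of $(e+1)\times(e+1)$ minors of $[\,G'y'\mid G'_J\,]$. This list is linear in $y'$, and it depends on $G'y'$ only modulo the column space of $G'_J$.

Consider one position in block $x$. Let $a\in\mathbb F_q^K$ be the column of message symbols there. Step 2 writes it as $a=\sigma+f(G)$, with $\sigma\in\Sigma_G^K$ and $f\in\mathcal B(d,\beta)^K$. The user proceeds as follows.

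1. The user computes $\Delta(G^x,f(G^x))$. This is the evaluation at $G^x$ of the list of polynomials $\Delta(\mathsf G,f)$.
2. Each of these polynomials is a sum of at most $K$ products of an $f_i$ with a multilinear determinant of size $e+1$. It therefore lies in $\mathcal B(d+1,\beta')$. By Lemma 3, the user recovers the polynomials themselves.
3. The user evaluates them at $G$ and adds $\Delta(G,\sigma)$. The result is $\Delta(G,a)$.

Since $G_J$ has rank $e$, the list $\Delta(G,a)$ determines $Ga$ modulo the column space of $G_J$. By (6), this determines $Va_{\mathcal W}$.

**Example 1.** Let $N=2$, $K=7$, $D=6$ and $L=3$. Then $F=7$, and a block holds $128$ symbols of each message. We count symbols per block and ignore terms that vanish as $q\to\infty$. Without redundancy, each server would send $3\cdot127=381$ symbols. Inequalities (4) and (5) read $\rho_4\ge\rho_3+64$ and $\rho_3+\rho_4\le512$, so $\rho_3\le224$. The rate tends to $384/448=6/7$. The protocols of [2] and [3] have rates $3/4$ and $8/15$, respectively.

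**Lemma 4.** *The Lifted Koszul protocol is a PLT protocol, and its download is at most $L+e/N+O(1/d)$.*

*Proof.* Recoverability follows from Step 4, or from downloading the database.

For privacy, fix $\mathcal W$. Suppose $G$ is uniform, and condition on a value of $G_J$ of rank $e$. Then (6) is the row space of a uniform $L\times D$ matrix. So every MDS code arises from the same number of good matrices. Since $V$ is uniform, the matrix chosen in the main branch of Step 1 is uniform over the good matrices.

A given server is asked for the database with probability $\eta/N$. Otherwise, by (7), it receives a matrix that is uniform over all of $\mathbb F_q^{r\times K}$. Independently, it receives a uniformly random injection (8), whose domain does not depend on $J$. Its query is therefore independent of $\mathcal W$.

For the download, note that the format of an answer is specified by $|\Sigma_G|$, or by the request for the database. There are at most $q+1$ formats. By Lemma 2 and Jensen's inequality, the entropy of an answer, in bits, is at most
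$$\log(q+1)+\eta KB+KS\log(1+\nu d)+\rho_L\log p .$$
After division by $B=ms\log q$, the first three terms are $O(1/d)$. By Lemmas 1 and 3, the last term contributes at most $L+e/N+O(1/d)$ over all $N$ servers. ∎

Since $d=\lfloor(\log q)^\gamma\rfloor$, Theorem 1 follows.

## V. Proof of Theorem 2

Fix a protocol with download $L+1/N+\varepsilon$. By Section IV-A, $\varepsilon\ge0$. We show that $\theta_q=O(\varepsilon\log q)$.

The proof studies perturbations of a message that leave a server's answer unchanged. Near the bound, these perturbations behave like additive noise that is independent of the database. We then show that such noise is incompatible with a matrix $V$ that is not GRS.

### A. Consequences of near-optimality

Condition on a support $\mathcal W=[K]\setminus\{j\}$. A *run* is a realization of $(V,Q_1,\dots,Q_N)$. In this section, entropies are computed with the run held fixed. They are thus random variables, and $\mathbb E$ averages over runs. We write $u\lesssim v$ if $\mathbb E\max(u-v,0)=O(\varepsilon)$, and $u\approx v$ if this holds in both directions. By privacy, a relation that involves only $Q_n$ and holds for one support holds for every support.

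Put
$$a_n=H(A_n),\qquad h_n(I)=H(A_n\mid X_{-I}),\qquad\tau=H(A_1,\dots,A_N\mid Z).$$
Since the messages are independent, $h_n(I)\le\sum_{i\in I}h_n(i)$. Let $g_i$, $i\in\mathcal W$, be the columns of $V$. For $I\subseteq\mathcal W$, let $Z/I$ denote $Z$ with each column reduced modulo the span of $\{g_i:i\in I\}$. It is a function of $X_{\mathcal W\setminus I}$.

**Lemma 5.** *We have $\sum_na_n\ge L+\tau$ and $\mathbb E\tau\le1/N+\varepsilon$. Moreover:*

*(a) $h_n(j)\approx\tau$, and $\sum_nh_n(i)\approx1$ for $i\in\mathcal W$;*

*(b) $h_n(I)\approx\sum_{i\in I}h_n(i)$ for $I\subseteq[K]$ with $|I|\le L$;*

*(c) $H(Z\mid A_n,Z/I)\lesssim\sum_{i\in I}(1-h_n(i))$ for $I\subseteq\mathcal W$ with $|I|\le L-1$.*

*Proof.* The first two claims follow from recoverability. In every run,
$$h_n(j)\le H(A_n\mid Z)\le\tau,\qquad\sum_nh_n(I)\ge|I|\quad(I\subseteq\mathcal W,\ |I|\le L).$$
By privacy, $1\le\sum_n\mathbb Eh_n(i)\le1+N\varepsilon$ for every $i\in[K]$. This gives (a). It also gives (b) for $I\subseteq\mathcal W$, and privacy extends (b) to all $I$. For (c), write
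$$H(Z\mid A_n,Z/I)=|I|-H(A_n\mid Z/I)+H(A_n\mid Z)\le|I|-h_n(I\cup\{j\})+\tau,$$
and apply (a) and (b). ∎

### B. Extracting additive noise

For each server $n$ and each $i\in[K]$, draw an *auxiliary run* with support $[K]\setminus\{i\}$, conditioned on its $n$th query being $Q_n$. These draws are independent given the actual run. By privacy, each auxiliary run is distributed as an ordinary run with its support, so Lemma 5 applies to it. The joint law of $Q_n$ and its $K$ auxiliary runs does not depend on $\mathcal W$. We hold the auxiliary runs fixed in entropies as well.

Given $X$, consider the values of the $i$th message that leave all $N$ answers of the auxiliary run $(n,i)$ unchanged. Choose $\tilde X_{n,i}$ uniformly among them, and put
$$\xi_{n,i}=\tilde X_{n,i}-X_i .$$
These choices are independent given $X$. Replacing $X_i$ by $\tilde X_{n,i}$ preserves $A_n$. Also, $X_i$ and $\tilde X_{n,i}$ are exchangeable given $X_{-i}$. Lemma 5(a), applied to the auxiliary run, gives
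$$H(\xi_{n,i}\mid X)\approx1-h_n(i).\tag{9}$$

**Lemma 6.** $I(\xi_{n,i};X)\lesssim0$.

*Proof.* Write $\xi$ and $\tilde X_i$ without the index $n$. Let $k\ne i$. Let $A$ be any answer of the auxiliary run, and let $h_A(I)=H(A\mid X_{-I})$. By exchangeability,
$$I(\tilde X_i;X_k\mid A,X_{-k})\le H(X_i\mid A,X_{-\{i,k\}})-H(\xi\mid X)=1-h_A(\{i,k\})+h_A(k)-H(\xi\mid X).$$
The right side is $\lesssim0$ by (9) and Lemma 5(a),(b) for the auxiliary run.

Given $X_{-k}$, the auxiliary answers have joint entropy $1$. So Lemma 5(a) shows that the answers $A,A'$ of two different servers satisfy $I(A;A'\mid X_{-k})\lesssim0$. By the chain rule,
$$I(\tilde X_i;X_k\mid X_{-k})\le I(\tilde X_i;X_k\mid A,X_{-k})+I(\tilde X_i;X_k\mid A',X_{-k})+I(A;A'\mid X_{-k})\lesssim0 .$$
Since the messages are independent,
$$I(\xi;X_{-i}\mid X_i)\le\sum_{k\ne i}I(\tilde X_i;X_k\mid X_{-k})\lesssim0.$$

It remains to bound $I(\xi;X_i)$. Its law does not depend on the support, so we may assume $i\in\mathcal W$. The pair $(Z+g_i\xi,A_n)$ has the same law as $(Z,A_n)$, and $Z+g_i\xi$ agrees with $Z$ modulo $g_i$. Hence
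$$H(\xi\mid A_n,Z)\le H(Z\mid A_n,Z/\{i\})\lesssim H(\xi\mid X),$$
by Lemma 5(c) and (9). That is, $I(\xi;X\mid A_n,Z)\lesssim0$. Since $D>L$, the message $X_i$ is independent of $Z$. Therefore $I(X_i;A_n,Z)\le\tau-h_n(j)\lesssim0$. Adding these two bounds gives $I(\xi;X_i)\lesssim0$. ∎

Let $\chi=\sum_{n,i}I(\xi_{n,i};X)$, so that $\chi\lesssim0$. By conditional independence, any collection of the $\xi_{n,i}$ has mutual information at most $\chi$ with $X$. Write $\hat H$ for entropy conditioned on $X$, and define
$$\Xi_n=\sum_{i\in\mathcal W}g_i\,\xi_{n,i},\qquad\delta_n(k,l)=\hat H(\xi_{n,k}+\xi_{n,l})-\hat H(\xi_{n,k}).$$

**Lemma 7.** *The following hold.*

*(a) $\hat H(\Xi_n)\lesssim L-a_n+\tau$.*

*(b) $\hat H(\Xi_n\mid\Xi_n/I)\lesssim\sum_{i\in I}\hat H(\xi_{n,i})$ for $I\subseteq\mathcal W$ with $|I|\le L-1$.*

*(c) $\sum_n\mathbb E\,\delta_n(k,l)\ge1-1/N-O(\varepsilon)$ for all distinct $k,l\in[K]$.*

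*Proof.* For (a) and (b), fix $n$ and omit it from $\xi$ and $\Xi$. Let $\xi=(\xi_1,\dots,\xi_K)$ and $\tilde X=X+\xi$. The answer $A_n$ is a function of $(\tilde X_i,X_{-i})$. By exchangeability, $H(X_i\mid\tilde X_i,X_{-i})=\hat H(\xi_i)$. Conditioning also on the other $\xi_k$ lowers this by at most $\chi$. Hence
$$H(A_n\mid\tilde X)=H(X\mid\tilde X)-H(X\mid A_n,\tilde X)\le\sum_iH(\xi_i)-\sum_i\big(\hat H(\xi_i)-\chi\big)\lesssim0 .$$
We also have $I(\xi;\tilde X)=H(\tilde X)-H(X\mid\xi)\le\chi$. Since $Z=V\tilde X_{\mathcal W}-\Xi$, every $I\subseteq\mathcal W$ satisfies
$$\hat H(\Xi\mid\Xi/I)\le H(\Xi\mid\Xi/I,\tilde X)+\chi=H(Z\mid Z/I,\tilde X)+\chi\lesssim H(Z\mid Z/I,A_n).$$
Taking $I=\mathcal W$ gives (a), because $H(Z\mid A_n)\le L-a_n+\tau$. Lemma 5(c) gives (b).

For (c), the expectations do not depend on the support, so take $j=l$. For each $n$, the actual run can then serve as the auxiliary run $(n,l)$, without changing the law of $\delta_n(k,l)$. We may therefore replace all the $\xi_{n,l}$ by a single variable $\zeta$, with $\hat H(\zeta)\ge1-\tau$. By conditional independence,
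$$\sum_n\delta_n(k,l)=\sum_nI(\zeta;\zeta+\xi_{n,k}\mid X)\ge I\big(\zeta;(\zeta+\xi_{n,k})_n\mid X\big)\ge1-\tau-H\big(\xi_{1,k}\mid(\xi_{n,k}-\xi_{1,k})_n\big).$$

Let $X'$ be $X$ with $X_k$ replaced by $\tilde X_{1,k}$. Together, $X'$ and the differences $\xi_{n,k}-\xi_{1,k}$ determine every $\tilde X_{n,k}$. They thus determine every $A_n$, hence $X_k$, and hence $\xi_{1,k}$. So the last entropy is at most
$$I\big((\xi_{n,k})_n;X'\big)=H(X')-H\big(X\mid(\xi_{n,k})_n\big)\le\chi.$$
Taking expectations proves (c). ∎

### C. The cross-ratio obstruction

We use two known inequalities. For independent random variables in a finite abelian group, the Kaimanovich–Vershik inequality states that
$$H(U+U'+U'')-H(U+U')\le H(U'+U'')-H(U').\tag{10}$$
If $U'$ is an independent copy of $U$ and $a$ is a nonzero integer, then [12, (1.2)] gives
$$H(U+aU')-H(U)\le c_0(1+\log|a|)\big(H(U-U')-H(U)\big),\tag{11}$$
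with an absolute constant $c_0$.

Call a variable $U$ in $\mathbb F_q^S$ *$\kappa$-stable* if $H(U+aU')\le H(U)+\kappa$ for all $a\in\mathbb F_q$. Let $Y$ be independent of such a $U$, let $w$ be a column vector, and let $a\neq0$. Adding an independent summand does not lower entropy, so (10) gives
$$H(Y+awU')\le H(Y+wU+awU')\le H(Y+wU)+\kappa .\tag{12}$$
The same argument applies with $aw$ and $a^{-1}$. Thus rescaling a $\kappa$-stable summand changes the entropy of a sum by at most $\kappa$.

**Lemma 8.** *Let $U_1,\dots,U_4$ be independent and $\kappa$-stable, and put $U_*=U_2+U_3+U_4$. Suppose that*
$$H(U_1+U_3+\lambda U_4\mid U_*)\le H(U_1)+\alpha$$
*holds for two different values of $\lambda\in\mathbb F_q$. Then*
$$H(U_1+U_3)+H(U_1+U_4)-2H(U_1)\le H(U_*)-H(U_2)+4\alpha+4\kappa .$$

*Proof.* Let $U_1'$ and $U_1''$ be further independent copies of $U_1$. For a function $t$ of $(U_3,U_4)$, define
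$$\|t\|=I(t;t+U_1\mid U_*)=H(t+U_1\mid U_*)-H(U_1).$$
For $a,b\in\mathbb F_q$, data processing and (10) give
$$\begin{aligned}H(at+bt'+U_1\mid U_*)&\le H\big(a(t+U_1')+b(t'+U_1'')+U_1\mid U_*\big)\\&\le H(aU_1'+bU_1''+U_1)+I(t,t';\,t+U_1',t'+U_1''\mid U_*)\\&\le H(U_1)+2\kappa+\|t\|+\|t'\|.\end{aligned}$$
Both $U_3$ and $U_4$ are linear combinations of the two variables $U_3+\lambda U_4$. Hence $\|U_3\|$ and $\|U_4\|$ are at most $2\alpha+2\kappa$.

The left side of the claimed inequality equals $I(U_3,U_4;\,U_3+U_1',U_4+U_1'')$. This is at most $I(U_3,U_4;U_*)+\|U_3\|+\|U_4\|$. Finally, $I(U_3,U_4;U_*)=H(U_*)-H(U_2)$. ∎

Two different values of $\lambda$ arise as follows. Reduce the columns of $V$ modulo $L-2$ of them. In a suitable basis, any four of the remaining columns become nonzero multiples of
$$(1,0)^\top,\quad(0,1)^\top,\quad(1,1)^\top,\quad(\lambda,1)^\top.\tag{13}$$
The number $\lambda$ is their *cross-ratio*. A *witness* consists of a set $I_0\subseteq\mathcal W$ of size $L-3$ and six further distinct indices $i,i',k_1,\dots,k_4\in\mathcal W$, such that the cross-ratio of $k_1,\dots,k_4$ modulo $I_0\cup\{i\}$ differs from their cross-ratio modulo $I_0\cup\{i'\}$.

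**Lemma 9.** *If $V$ does not generate a GRS code, then it has a witness. Moreover, $\theta_q=1-O(1/q)$.*

*Proof.* Bring $V$ to systematic form $[\,\mathrm{Id}\mid V'\,]$. By [15], [16], an MDS code is GRS if and only if the matrix of reciprocals of the entries of $V'$ has rank at most two. The estimate of $\theta_q$ follows from the Schwartz–Zippel lemma.

Suppose a $3\times3$ minor of the reciprocal matrix is nonzero. Let $I_0$ index the $L-3$ systematic columns that correspond to the other rows. Modulo $I_0$, we obtain three unit vectors and three columns $(x_t,y_t,z_t)^\top$, $t\in[3]$. Let $i,i'$ index the first two unit vectors. Reducing modulo $i$, the other four columns have slopes $\infty$ and $z_t/y_t$. Reducing modulo $i'$, they have slopes $\infty$ and $z_t/x_t$.

Equal cross-ratios would give constants $a,b$ with $z_t/y_t=az_t/x_t+b$ for all $t$. Then $1/y_t=a/x_t+b/z_t$, which contradicts the choice of the minor. ∎

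### D. Completing the converse proof

Let $\xi'_{n,i}$ be a conditionally independent copy of $\xi_{n,i}$ given $X$. The difference $\xi_{n,i}-\xi'_{n,i}$ has the same unconditional law as $\xi_{n,i}$. Hence
$$\hat H(\xi_{n,i}-\xi'_{n,i})-\hat H(\xi_{n,i})\le I(\xi_{n,i};X).$$
Let $\kappa$ be the least number for which all the $\xi_{n,i}$ are $\kappa$-stable, given the runs and the value of $X$. Since $q$ is prime, every scalar is an integer of absolute value less than $q$. By (11) and Lemma 6, the average of $\kappa$ is $O(\varepsilon\log q)$. From now on, $\lesssim$ and $\approx$ allow an error of this order.

Let $I\subseteq\mathcal W$ have size $L-1$. Then $\Xi_n/I$ is a combination of the $\xi_{n,i}$, $i\in\mathcal W\setminus I$, with nonzero coefficients. By conditional independence,
$$\hat H(\Xi_n/I)\le\hat H(\Xi_n)-\sum_{i\in I}\hat H(\xi_{n,i}).$$
Combine this with Lemma 7(a), (9) and (12). For $k\in I'\subseteq\mathcal W\setminus I$, we obtain
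$$\hat H\Big(\sum_{i\in I'}\xi_{n,i}\Big)-\hat H(\xi_{n,k})\lesssim u_n(I,k),\qquad u_n(I,k)=\tau-a_n+\sum_{i\in I\cup\{k\}}h_n(i).\tag{14}$$
By Lemma 5,
$$\sum_nu_n(I,k)\lesssim(N-1)\tau.\tag{15}$$

The mean of $(N-1)\tau$ is at most $1-1/N+O(\varepsilon)$. By Lemma 7(c), inequalities (14) and (15) must therefore be nearly tight when $I'=\{k,l\}$. That is, for distinct $k,l\in\mathcal W\setminus I$,
$$\delta_n(k,l)\approx u_n(I,k),\qquad\sum_n\delta_n(k,l)\approx(N-1)\tau .\tag{16}$$

The quantity $\delta_n(k,l)$ does not depend on $I$. Exchanging one element of $I$ in (16) shows that $h_n(i)\approx h_n(i')$ for all $i,i'\in\mathcal W$. By privacy, this holds for all $i,i'\in[K]$. Taking $i'=j$ and summing over $n$, Lemma 5(a) gives
$$\tau\approx1/N.\tag{17}$$

Now fix $I_0,i,i',k_1,\dots,k_4$, and restrict to the event that they form a witness. Fix $n$, and put $U_t=\xi_{n,k_t}$. Let $I_1$ be $I_0\cup\{i\}$ or $I_0\cup\{i'\}$. Apply Lemma 7(b) to $I_1\cup\{k_1\}$, and subtract the inequality $\hat H(\Xi_n\mid\Xi_n/I_1)\ge\sum_{k\in I_1}\hat H(\xi_{n,k})$. This gives
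$$\hat H\big(\Xi_n/I_1\ \big|\ \Xi_n/(I_1\cup\{k_1\})\big)\lesssim\hat H(U_1).$$
Conditioning on the noise variables other than $U_1,\dots,U_4$ can only lower the left side. Using (13), and removing the scalar factors by (12), we get
$$\hat H(U_1+U_3+\lambda U_4\mid U_2+U_3+U_4)\lesssim\hat H(U_1)$$
for two different values of $\lambda$.

Apply Lemma 8 for each value of $X$ and average. Together with (14) for $I=I_0\cup\{i,i'\}$ and $I'=\{k_2,k_3,k_4\}$, this yields
$$\delta_n(k_1,k_3)+\delta_n(k_1,k_4)\lesssim u_n(I,k_2).$$
Sum over $n$ and use (15)–(17). On the event under consideration,
$$2(1-1/N)\lesssim1-1/N .$$
So this event has probability $O(\varepsilon\log q)$. There are $O(1)$ choices of indices, and Lemma 9 gives $\theta_q=O(\varepsilon\log q)$.

If the protocol is linear, each $\xi_{n,i}$ is uniform on a subspace of $\mathbb F_q^S$. Then $\kappa=0$, and the same argument gives $\theta_q=O(\varepsilon)$. This completes the proof of Theorem 2. ∎
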